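\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\subsubsection*{$\bullet$ Step #1}}

\title{Controlling an Arbitrary Markov Decision Process\\ through Abrupt Changes:\\ The Regret Exponent Is Zero or a Unit Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite Markov decision process (MDP) whose transition kernel is selected by a hidden mode. The mode changes about once every $T$ steps, and the horizon has the same order. We assume nothing about mixing, communication or identifiability, so any action, including one taken to detect a change, may be irreversible. We prove that the least regret against a mode-observing controller is either polylogarithmic in $T$, or lies between $cT^{1/n}$ and $T^{1/n}(\log T)^C$ for a positive integer $n$. This integer is computable, every value occurs, and three modes suffice to make it exponentially large in the number of states. The proof converts an arbitrary controller into a finite schedule of change detection tests, and then rounds the frequencies of those tests with a subadditive function.
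\end{abstract}

\section{Introduction}

A controller designed for one model of its environment must often keep running after that model has ceased to hold. Suppose that the environment is a finite MDP whose kernel depends on a hidden \emph{mode}, and that the mode changes about once every $T$ steps. A controller that sees the mode can adapt at once. One that sees only the states must infer each change, and pays for doing so. We determine, up to logarithmic factors, all the rates at which this payment, the regret, can grow with $T$.

The problem is a partially observed MDP (POMDP), known as a hidden-mode MDP \cite{CYZ01}. In fully observed models, such asymptotic questions are settled by algebra, because values are piecewise rational or algebraic functions of the parameters \cite{Bla62,BK76}. That tool is unavailable for POMDPs, where even qualitative questions are undecidable in general \cite{MHC03,GO10}. Work on changing environments usually assumes that the system mixes, has finite diameter, or is reset after each episode. Every mistake can then be repaired at bounded cost. We drop all such assumptions. A machine may be wrecked, and a door may open in only one direction. A test for one change may be ruinous if a different change has occurred, or if the mode changes while the test is under way.

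Our main result (Theorem \ref{thm:main}) shows that the regret exponent nevertheless always exists and belongs to $\{1,\frac12,\frac13,\dots\}\cup\{0\}$. More precisely, regret bounds improve themselves. If the regret is $o(T^{1/n})$ along a single sequence of horizons, then it is $T^{1/(n+1)}$ or less, up to logarithms, for all large horizons. No instance has regret of order $T/\log T$, $T^{2/3}$, $T^{2/5}$ or $\exp\sqrt{\log T}$. Sections \ref{sec:model} and \ref{sec:regret} set up the problem. Section \ref{sec:design} builds a controller from a finite combinatorial certificate, and Section \ref{sec:extract} extracts a certificate from any controller. The classification follows in Section \ref{sec:main}, and Section \ref{sec:examples} shows that it is sharp.

Individual rates are familiar from special cases. Filtering a slowly switching chain without control produces on the order of $\log T$ errors per switch \cite{KZ96}. Logarithmic regret is possible in self-tuning regulation when changes can be detected passively \cite{MS26}. Square-root laws arise when one must pay to look for a change, as in inspection problems \cite{BHP63} and switching bandits \cite{GM11}. Regret upper bounds are known for latent bandits \cite{HKZ20}, and for changing MDPs that have finite diameter or are episodic \cite{AMM23,GHV26}. When the mode never changes, the theory of multiple-environment MDPs decides, with no assumption on the dynamics, whether an objective can be met with probability arbitrarily close to one \cite{RS14,CDRS25}. The form of our theorem resembles the classification of finite partial monitoring games \cite{BFP14}, although our list of exponents is infinite.

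Our starting point is the work of Dahlin, Bose and Veeravalli \cite{DBV22}, which builds on \cite{BLH17}. They treat two modes, one change, and controllers that switch once between two fixed policies. They approximate the regret under fast mixing and minimize the approximation by quickest change detection. They leave open both the comparison with optimal control and the case of many modes and many changes. We address both questions for the true regret, over all controllers and without mixing. Section \ref{sec:conc} concludes, and all proofs are in the appendices.

\section{Formulating the Control Problem with Hidden Mode Changes}
\label{sec:model}

Let $\Xset$, $\Uset$ and $\Theta$ be finite sets of states, actions and modes. We call $e=(x,u)$ a \emph{pair at $x$}. Mode $k$ has a known kernel $P_k(\cdot|e)$ and a known stage cost $c_k(e)$. Fix an initial state $x_0$, a law $\mu$ for the initial mode $\Theta_0$, and a generator matrix $Q$ on $\Theta$. We write $k\to l$ when $k\ne l$ and $Q(k,l)>0$. These data form an \emph{instance}, and we impose no further condition on them.

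For a large real parameter $T$, put
\[
M=I+Q/T,\qquad \gamma=1-1/T.
\]
In step $t$, the controller plays a pair $e_t=(X_t,U_t)$. Then $X_{t+1}$ is drawn from $P_{\Theta_t}(\cdot|e_t)$, and finally $\Theta_{t+1}$ is drawn independently from $M(\Theta_t,\cdot)$. We say that $\Theta_t$ \emph{governs} step $t$, and that the step carries a \emph{switch} if $\Theta_{t+1}\ne\Theta_t$. The cost is $\E\sum_{t\ge0}\gamma^tc_{\Theta_t}(e_t)$.

A policy chooses $U_t$, possibly at random, from the observed states and its own past actions. Costs are not observed, but any finite-valued feedback can be included in the state. Let $J^\star(T)$ be the optimal cost. Let $J_{\mathrm{MO}}(T)$ be the optimal cost of a controller that also sees $\Theta_t$ before choosing $U_t$.

The model of \cite{DBV22} is the case $\Theta=\{1,2\}$ and $\Theta_0=1$, with $1\to2$ as the only edge. Its geometric prior has parameter $\rho=Q(1,2)/T$. Holding $Q$ fixed keeps both regimes relevant to the cost. The experiments of that paper correspond to values of $Q(1,2)$ between $2.8$ and $10$.

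Throughout, $c$ and $C$ denote positive constants that do not depend on $T$ and may change from line to line.

\section{Decomposing the Regret}
\label{sec:regret}

The optimal regret is
\[
\Rcal(T)=J^\star(T)-J_{\mathrm{MO}}(T)\ge0.
\]
Our baseline is the best mode-observing controller, which anticipates future changes. It is therefore at least as strong as the baseline of \cite{DBV22}. Let $v(x,k)$ be its value function, and define the advantage
\[
A_k(x,u)=c_k(x,u)+\gamma\sum_{y,l}P_k(y|x,u)M(k,l)\,v(y,l)-v(x,k)\ge0 .
\]
The next proposition is standard, and its second part is Blackwell's argument \cite{Bla62}. See Appendix \ref{app:regret}.

\begin{proposition}\label{prop:regret}
The regret of any policy equals $\E\sum_{t\ge0}\gamma^tA_{\Theta_t}(e_t)$. It is at most $CT$ from every initial state and mode. For each $k$ and $e$, exactly one of the following holds as $T\to\infty$:
\[
A_k(e)=O(1/T),\qquad A_k(e)\asymp1,\qquad A_k(e)\asymp T .
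\]
\end{proposition}

In these three cases we call $e$ \emph{free}, \emph{costly} or \emph{fatal} in mode $k$. A single fatal step loses an amount comparable to the whole horizon.

\section{Designing a Controller from a Finite Certificate}
\label{sec:design}

Fix an integer $n\ge1$ and the grid $G=G_n=\{0,\frac1{2n},\frac2{2n},\dots,1\}$. A \emph{budget} is a vector $b\in G^\Theta$. It should be read as a promise that the future regret is about $T^{b_k}$ or less if the current mode is $k$. The value $b_k=1$ promises nothing. The modes in $J(b)=\{k:b_k<1\}$ are called \emph{active}. For $K\subseteq\Theta$, let $b|K$ equal $b$ on $K$ and $1$ elsewhere. Put $\Theta(e,y)=\{k:P_k(y|e)>0\}$.

Let $\Wcal\subseteq\Xset\times G^\Theta$ be \emph{upward closed}, meaning that $(x,b)\in\Wcal$ and $b'\ge b$ imply $(x,b')\in\Wcal$. It lists the promises that we claim can be kept.

\begin{definition}
A pair $e$ at $x$ is \emph{$b$-safe} if $(x,b)\in\Wcal$, the pair is not fatal in any mode of $J(b)$, and $(y,b|\Theta(e,y))\in\Wcal$ for every $y\in\Xset$.
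\end{definition}

Now fix $b$ with $J(b)\neq\emptyset$. Its \emph{nominal mode} $j$ is the first element of $J(b)$ in a fixed ordering of $\Theta$. A pair $e$ is \emph{$k$-informative} if $P_k(\cdot|e)\ne P_j(\cdot|e)$. Given a set $Z$ of pairs, a state is \emph{$Z$-reachable} from $x$ if it can be reached with positive $P_j$-probability in zero or more steps using pairs of $Z$. A pair is $Z$-reachable if it belongs to $Z$ and its state is $Z$-reachable.

The controller will look for changes by making \emph{tours}. A tour starts at a home state, tests a set $V$ of modes against $j$, and returns home. It is run about $T^f$ times over the horizon. The pairs that it may use depend on the set $K\subseteq V$ of modes that it has not yet ruled out.

\begin{definition}
A \emph{patrol at $(x,b)$} consists of a budget $b^\star\le b$, numbers $a_k\in G$ for $k\in\Theta$, and at most $|\Theta|+1$ tours. A tour consists of $f\in G$, a set $V\subseteq\Theta$, and a set $Z_K$ of pairs for each $K\subseteq V$. We require the following.
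\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item $b^\star_l\le b^\star_k+a_k$ whenever $k\to l$.
\item Some tour has $f=1$. If $a_k>0$, then some tour has $k\in V$ and $f\ge a_k$.
\end{enumerate}
For each tour and each $K\subseteq V$, define the budget
\begin{equation}\label{eq:bK}
b^K_l=\begin{cases}
b^\star_l,&\text{if } l\in K\text{ or }l\notin V,\\
\min\big(\{1\}\cup\{b^\star_k+a_k+1-f:\ k\notin V,\ k\to l\}\big),&\text{otherwise}.
\end{cases}
\end{equation}
Each tour must satisfy four conditions, in which $j$ is always the nominal mode of $b$.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $Z_K\subseteq Z_{K'}$ when $K'\subseteq K$, and $Z_V$ contains a pair at $x$. If $e\in Z_K$ and $P_j(y|e)>0$, then $Z_{K\cap\Theta(e,y)}$ contains a pair at $y$.
\item Suppose that $Z_K$ contains a pair at $y$. If $K\ne\emptyset$, then a pair that is informative for some mode of $K$ is $Z_K$-reachable from $y$. If $K=\emptyset$, then $x$ is $Z_K$-reachable from $y$.
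\item Every pair in $Z_K$ is $b^K$-safe, and is not informative for any mode of $J(b)$.
\item If $k\notin V$ and some pair in $Z_\emptyset$ is not free in mode $k$, then $f\le b^\star_k+a_k$.
\end{enumerate}
\end{definition}

The inequalities have a simple meaning. Mode $k$ escapes notice for about $T^{1-a_k}$ steps. A tour that does not test $k$ occupies about $T^{f-a_k}$ of these, which explains (T4). A further switch falls in one of those steps with probability about $T^{-(a_k+1-f)}$. After so rare an event, a correspondingly larger regret is acceptable, which explains \eqref{eq:bK}.

\begin{definition}
An upward closed set $\Wcal$ is a \emph{certificate} if the following holds for every $(x,b)\in\Wcal$ with $J(b)\ne\emptyset$. Let $Z$ be the set of $b$-safe pairs. Then from $x$ one can $Z$-reach either a pair that is informative for some mode of $J(b)$, or a state $x'$ such that there is a patrol at $(x',b)$.
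\end{definition}

A certificate defines a controller that alternates between two phases. Let $\ell=\lceil C_0\log T\rceil$, where $C_0$ is a large constant.

\emph{Search.} Start from $(x,b)\in\Wcal$. While there is no patrol at the current state and budget, play a uniformly random $b$-safe pair. After each step, \emph{deactivate} an active mode $k$, by setting $b_k=1$, if its likelihood since the start of the search is zero or is less than $T^{-3}$ times that of another active mode. Safety and upward closure keep the state and budget in $\Wcal$. If no mode remains active, act arbitrarily from then on. This phase follows the method of \cite{RS14,CDRS25} for identifying an unchanging environment.

\emph{Patrol.} In round $i=1,2,\dots$, run in turn every tour for which $\lceil T^{1-f}\rceil$ divides $i$. A run begins with $K=V$ and plays uniformly random pairs from $Z_K$. It \emph{clears} $k$, by removing it from $K$, once the likelihood ratio of $k$ against $j$ since the start of the run is below $T^{-3}$. The run finishes when it has taken at least one step, $K=\emptyset$, and the state is the home state. It raises an \emph{alarm} if it sees a transition that is impossible under $P_j$, or if it is unfinished after $\ell$ steps. Until then, (T1) ensures that a pair is available. An alarm ends the patrol. If the last step played $e\in Z_K$ and led to $y$, a new search starts from $(y,b^K|\Theta(e,y))$, which lies in $\Wcal$ by (T3).

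The following guarantee is proven in Appendix \ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $w\in G$. If a certificate contains $(x_0,b)$ with $b_k\le w$ for all $k\in\supp\mu$, then this controller has regret at most $T^{w}(\log T)^C$ for all large $T$.
\end{proposition}

\section{Extracting a Certificate from an Arbitrary Controller}
\label{sec:extract}

A general controller need not resemble the one above, and its time scales need not be powers of $T$. To compare such scales, fix a sequence of values of $T$ tending to infinity and a free ultrafilter on its index set. Limits are taken along the ultrafilter, and ``eventually'' means on a set that belongs to it. Thus every sequence in $[0,\infty]$ has a limit, and every sequence in a finite set is eventually constant.

A \emph{scale} is a sequence of positive numbers. Write $\alpha\preceq\beta$ if $\lim\alpha/\beta<\infty$, and $\alpha\prec\beta$ if $\lim\alpha/\beta=0$. A \emph{rounding} into $G$ is a map $\varphi$ from scales to $G$ that is nondecreasing for $\preceq$ and satisfies
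\begin{equation}\label{eq:rounding}
\varphi(1)=0,\qquad \varphi(\alpha\beta)\le\varphi(\alpha)+\varphi(\beta),\qquad \varphi(\alpha)+\varphi(T/\alpha)=1 .
\end{equation}
It takes the place of $\log_T$. Subadditive functions with this symmetry generate cutting planes in integer programming \cite{GJ72}. The construction in Appendix \ref{app:rounding} rounds below the midpoint and reflects above it, as do the dual feasible functions of \cite{CCM07}.

\begin{lemma}\label{lem:rounding}
Let $N\ge1$ be a scale. If $n\ge2$ and $N^{n-1}\prec T$, there is a rounding into $G_n$ with $\varphi(N)\le1/n$. If $N^m\prec T$ for every $m$, there is a rounding into $G_1$ with $\varphi(N)=0$.
\end{lemma}

Let $R^\pi_k(x)$ be the regret of a policy $\pi$ started in state $x$ and mode $k$. Given a rounding $\varphi$ into $G$, let $\Wcal_\varphi$ be the set of all $(x,b)\in\Xset\times G^\Theta$ for which some sequence of deterministic policies $\pi$, one for each $T$, satisfies
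\[
\varphi\big(1+R^\pi_k(x)\big)\le b_k\quad\text{for all }k\in\Theta .
\]

\begin{proposition}\label{prop:lower}
For every rounding $\varphi$, the set $\Wcal_\varphi$ is a certificate.
\end{proposition}

This is the central step, and it is proven in Appendix \ref{app:lower}. We stop the controller at a random time and record, for each mode $k$, the time $g_k$ since it last played a $k$-informative pair. Its behavior over the next $O(g_k)$ steps yields a tour that tests $k$ and can be afforded $T/g_k$ times. The resulting inequalities between scales involve only products and the reflection $\alpha\mapsto T/\alpha$. Hence they survive every rounding.

\section{Classifying the Optimal Regret}
\label{sec:main}

Combining the last two sections gives the main result, in which $1/\infty=0$.

\begin{theorem}\label{thm:main}
For every instance there are $n\in\{1,2,\dots\}\cup\{\infty\}$ and $c,C>0$ such that, for all large $T$,
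\[
c\,T^{1/n}\ \le\ 1+\Rcal(T)\ \le\ T^{1/n}(\log T)^C .
\]
For $n\ge2$, the controller of Section \ref{sec:design} attains the upper bound. The value of $n$ depends only on $x_0$, $\supp\mu$, the edges $k\to l$, the supports of the rows $P_k(\cdot|e)$, the equalities $P_k(\cdot|e)=P_l(\cdot|e)$, and which pairs are free, costly or fatal in each mode. If the data are rational, then $n$ is computable.
\end{theorem}

Apart from their role in classifying pairs, the numerical values of the probabilities and costs do not affect the exponent. In the setting of \cite{DBV22}, the list of exponents is short.

\begin{corollary}\label{cor:two}
Suppose that $\Theta=\{1,2\}$, $\Theta_0=1$, and $1\to2$ is the only edge. Then $n\in\{1,2,\infty\}$. If $n=\infty$, regret $O(\log T)$ is attained by a controller that switches once, at a CUSUM alarm \cite{Pag54}, to the optimal policy for mode 2.
\end{corollary}

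Both results are proven in Appendix \ref{app:main}.

\section{Examples}
\label{sec:examples}

In both examples the mode-observing controller pays nothing, so $\Rcal=J^\star$. Actions may be duplicated to obtain a common action set. The proofs are in Appendix \ref{app:examples}.

\subsection{A Ladder of Irreversible Steps}

Fix integers $d\ge2$ and $m\ge0$. The modes are the integers modulo $d+1$, and the only edges are $k\to k+1$, with rate one. The states are levels $0,\dots,m$ and an absorbing state of cost zero. Level $i$ has a reference mode $\nu_i$, with $\nu_{i-1}=\nu_i+d$. The system starts at level $m$ in mode $\nu_m$.

At level $i\ge1$ the controller may wait at cost zero or probe at cost one. In mode $\nu_i+d$, either action leads to level $i-1$. In modes $\nu_i+1,\dots,\nu_i+d-1$, a probe leads to the state of cost zero. In all other cases the state is unchanged. Level $0$ is absorbing. There the controller names a mode at each step and pays one if it is wrong.

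\begin{proposition}\label{prop:ladder}
This instance has $\Rcal(T)\asymp T^{1/d^m}$.
\end{proposition}

The cases $m\le1$ give every finite $n$, and any instance with one mode has $n=\infty$. The case $d=2$ gives $n=2^m$ with three modes and $m+2$ states. So a finite $n$ cannot be bounded in terms of the mode process alone.

\subsection{Inspection with a Dangerous Return}

Take the two-mode model of Corollary \ref{cor:two} with $Q(1,2)=1$. The system starts in the \emph{field}. There the controller names a mode, pays one if it is wrong, and either stays or moves to a \emph{laboratory}. The laboratory has two states, $0$ and $1$. It offers three actions, each of cost one.
\begin{itemize}
\item A \emph{test} leads to laboratory state $1$ with probability $1/3$ in mode 1 and $2/3$ in mode 2, and to laboratory state $0$ otherwise.
\item \emph{Retiring} leads to an absorbing state of cost one in mode 1 and zero in mode 2.
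\item \emph{Returning} leads to the field in mode 1, and to an absorbing state of cost one in mode 2.
\end{itemize}

\begin{proposition}\label{prop:lab}
This instance has $\Rcal(T)\asymp\sqrt{T\log T}$.
\end{proposition}

Thus the logarithmic factor in Theorem \ref{thm:main} cannot be dropped, even for a single change and finite $n$.

\section{Conclusions}
\label{sec:conc}

We classified, up to logarithmic factors, the regret caused by hiding a slowly changing mode in an arbitrary finite MDP. The exponent is zero or the reciprocal of an integer, and it can be computed. Whenever sublinear regret is possible, a finite schedule of likelihood ratio tests attains the optimal exponent.

Several questions remain. We have not determined which powers of $\log T$ occur. Our algorithm for $n$ is an exhaustive search, and we do not know the complexity of the problem. Finally, the proof uses known models, switching rates that do not depend on the control, and a horizon comparable to the time between changes.

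\begin{thebibliography}{CDRS25}

\bibitem[AMM23]{AMM23} R. Alami, M. Mahfoud, and E. Moulines. Restarted Bayesian online change-point detection for non-stationary Markov decision processes. arXiv:2304.00232, 2023.

\bibitem[BFP+14]{BFP14} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari. Partial monitoring---classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[BHP63]{BHP63} R. E. Barlow, L. C. Hunter, and F. Proschan. Optimum checking procedures. \emph{Journal of the Society for Industrial and Applied Mathematics}, 11(4), 1963.

\bibitem[BK76]{BK76} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. \emph{Mathematics of Operations Research}, 1(3), 1976.

\bibitem[Bla62]{Bla62} D. Blackwell. Discrete dynamic programming. \emph{Annals of Mathematical Statistics}, 33(2), 1962.

\bibitem[BLH17]{BLH17} T. Banerjee, M. Liu, and J. P. How. Quickest change detection approach to optimal control in Markov decision processes with model changes. In \emph{American Control Conference}, 2017.

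\bibitem[CCM07]{CCM07} J. Carlier, F. Clautiaux, and A. Moukrim. New reduction procedures and lower bounds for the two-dimensional bin packing problem with fixed orientation. \emph{Computers \& Operations Research}, 34(8), 2007.

\bibitem[CDRS25]{CDRS25} K. Chatterjee, L. Doyen, J.-F. Raskin, and O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.

\bibitem[CYZ01]{CYZ01} S. P. M. Choi, D.-Y. Yeung, and N. L. Zhang. Hidden-mode Markov decision processes for nonstationary sequential decision making. In \emph{Sequence Learning}. Springer, 2001.

\bibitem[DBV22]{DBV22} N. Dahlin, S. Bose, and V. V. Veeravalli. Controlling a Markov decision process with an abrupt change in the transition kernel. arXiv:2210.04098, 2022.

\bibitem[GHV26]{GHV26} A. Gerogiannis, Y.-H. Huang, and V. V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.

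\bibitem[GJ72]{GJ72} R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra. \emph{Mathematical Programming}, 3, 1972.

\bibitem[GM11]{GM11} A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In \emph{Algorithmic Learning Theory}, 2011.

\bibitem[GO10]{GO10} H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. In \emph{ICALP}, 2010.

\bibitem[HKZ+20]{HKZ20} J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, M. Ghavamzadeh, and C. Boutilier. Non-stationary latent bandits. arXiv:2012.00386, 2020.

\bibitem[KZ96]{KZ96} R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. \emph{Stochastic Processes and their Applications}, 63(1), 1996.

\bibitem[MHC03]{MHC03} O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147, 2003.

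\bibitem[MS26]{MS26} A. Ch. Madhusudanarao and R. Singh. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250, 2026.

\bibitem[Pag54]{Pag54} E. S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.

\bibitem[RS14]{RS14} J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. In \emph{FSTTCS}, 2014.

\end{thebibliography}

\section{Appendices}

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

\subsection{Proof of Proposition \ref{prop:regret}}
\label{app:regret}

Summing the definition of $A$ along a trajectory and taking expectations gives the identity, since the terms in $v$ telescope. All discounted costs are at most $T\max_{k,e}|c_k(e)|$ in absolute value, which gives the bound $CT$.

The mode-observing problem is a finite discounted MDP, so it has an optimal deterministic stationary policy. There are finitely many such policies, and their values are rational functions of $T$. The difference of two rational functions has constant sign for large $T$, so one policy is optimal for all large $T$. Hence $A_k(e)$ agrees for large $T$ with a rational function that is nonnegative and $O(T)$. Such a function falls in exactly one of the three cases. \qed

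\subsection{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

We may assume $w<1$. Write $\Lambda$ for a factor $(\log T)^C$ whose exponent may change from line to line, and let $t_{\max}=\lceil T\log T\rceil$. The proof has four steps.

\step{(a). Showing that searches and tours are reliable}

We say that an \emph{error} occurs in each of the following cases.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item A search has been governed throughout by one mode that was active at its start, and it deactivates that mode or is unfinished after $\ell$ steps.
\item A run of a tour clears a mode that has governed all its steps so far.
\item A run in a patrol at $(x,b)$ has been governed throughout by one mode of $J(b)$, and it raises an alarm.
\end{enumerate}
We claim that, for large $C_0$, each search or run produces an error with conditional probability $O(T^{-3})$. Since the errors involve no switch, it suffices to prove this with the mode frozen at some $\theta$.

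Let $L_k$ be the likelihood ratio of $k$ against $\theta$ since the start of the search or run. It is a nonnegative supermartingale, so it reaches $T^3$ with probability at most $T^{-3}$. This covers (E2) and the first part of (E1).

Let $N_k$ count the steps whose pair satisfies $P_k(\cdot|e)\ne P_\theta(\cdot|e)$. Choose $\kappa\in(0,1)$ with $\sum_y\sqrt{P_k(y|e)P_\theta(y|e)}\le\kappa$ for all such pairs. Then $\kappa^{-N_k}\sqrt{L_k}$ is a supermartingale. Outside an event of probability $O(T^{-3})$, we therefore have $L_k<T^{-3}$ whenever $N_k\ge C\log T$. In the situation of (E3), condition (T3) shows that $L_k$ is also the likelihood ratio against the nominal mode, and that no impossible transition occurs.

Call a step \emph{useful} if its pair distinguishes $\theta$ from a mode that is still active, in a search, or still in $K$, in a run. Outside the events above, there are $O(\log T)$ useful steps. The budget of a search and the set $K$ of a run change only at useful steps. Now apply the definition of a certificate, or (T2), and cut the path that it provides at its first useful step. It follows that any $|\Xset|+1$ consecutive steps contain a useful step or finish the procedure with conditional probability at least $c$. A Chernoff bound proves the claim.

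Every run takes at least one step, and any two searches are separated by a run. Hence an error occurs before $t_{\max}$ with probability $O(1/T)$.

\step{(b). Tracking the budget of the true mode}

Give step $t$ the \emph{price}
\[
\delta_t=\min\{1,\ a_k+1-f\}
\]
if it belongs to a run of a tour with parameters $f$ and $V$, raises no alarm, and is governed by a mode $k\notin V$. Give every other step the price $1$. The price is determined before $\Theta_{t+1}$ is drawn. Put
\[
W_0=w,\qquad W_{t+1}=\min\{1,\ W_t+\delta_t\mathbf 1\{\Theta_{t+1}\ne\Theta_t\}\}.
\]
Choose $S=O(\log T)$ so that more than $S$ switches occur before $t_{\max}$ with probability at most $1/T$. Let $\zeta$ be the first time $t$ at which $t=t_{\max}$, or $W_t=1$, or the preceding steps contain an error or more than $S$ switches.

The \emph{current budget} is $b$ during a search and $b^K$ during a run. We show by induction that, for $t<\zeta$, its entry at $\Theta_t$ is at most $W_t$. This holds at $t=0$. It persists during a search, because the true mode is not deactivated and a switch would make $W=1$. It persists when a patrol starts, because $b^V=b^\star\le b$. For the runs, (P1) and \eqref{eq:bK} give, for every $K$,
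\begin{equation}\label{eq:sandwich}
b^\star\le b^K,\qquad b^K_l\le b^\star_k+a_k+1-f\quad\text{if }k\notin V\text{ and }k\to l .
\end{equation}
If there has been no switch in the current run, then the true mode has not been cleared, and its entry is unchanged. Suppose instead that step $t$ of the run carries a switch $k\to l$, with $W_{t+1}<1$. Then $k\notin V$ and $W_{t+1}\ge b^\star_k+a_k+1-f$. By \eqref{eq:sandwich}, this bounds $b^K_l$ for every later $K$. Starting a new run lowers the current budget to $b^\star$. At an alarm, either a switch makes $W=1$, or the true mode stays in $\Theta(e,y)$ and keeps its entry. This completes the induction.

Consequently, before $\zeta$ no pair is fatal in the mode that governs it. Moreover, $b^\star_{\Theta_t}\le W_t$ during patrols, and every patrol starts with the true mode in $J(b)$.

\step{(c). Counting the steps of each price}

By (E3), every patrol that ends before $\zeta$ contains a switch. Cut the steps before $\zeta$ into \emph{segments} at the switches and at the ends of searches and patrols. There are $O(S)$ segments, and a segment within a search has at most $\ell$ steps.

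Consider a segment within a patrol, governed by $k$. By (E2), a run with $k\in V$ that starts in the segment cannot finish in it, other than by an alarm. So the segment ends no later than that run does. Each round takes between $1$ and $(|\Theta|+1)\ell$ steps. By (P2), the segment therefore has length at most $\Lambda T^{1-a_k}$. When $a_k=0$, this bound follows from $\zeta\le t_{\max}$.

A tour with $k\in V$ occupies at most $2\ell$ steps of the segment. Successive runs of any tour start at least $T^{1-f}$ steps apart. So a tour with $k\notin V$ occupies at most
\begin{equation}\label{eq:count}
\ell\,\big(2+\Lambda T^{f-a_k}\big)\le\Lambda T^{\max\{0,\,f-a_k\}}
\end{equation}
steps of the segment. Summing over segments and tours shows that, for each $\delta\in G$, at most $\Lambda T^{1-\delta}$ steps before $\zeta$ have price $\delta$.

\step{(d). Summing the regret}

Free pairs contribute $O(1)$ to the discounted sum of advantages. If a tour with $k\notin V$ contains a pair that is costly in the true mode $k$, then (T4) and step (b) bound \eqref{eq:count} by $\Lambda T^{W_\zeta}$. Hence
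\[
\sum_{t<\zeta}\gamma^tA_{\Theta_t}(e_t)\le\Lambda T^{W_\zeta}.
\]
By Proposition \ref{prop:regret}, the steps from $\zeta$ onward contribute at most $CT\,\E\gamma^\zeta$ in expectation. Since $\gamma^{t_{\max}}\le1/T$, this is at most $C+CT\,\prob(W_\zeta=1)$. The regret is thus at most $\Lambda\,\E T^{W_\zeta}$.

List the positive prices of the steps before $\zeta$ that carry a switch. The list has at most $2n$ entries, so the number of possible lists is bounded. Each step carries a switch with conditional probability at most $C/T$. By step (c), given the past, the list acquires a next entry equal to $\delta$ with probability at most $\Lambda T^{-\delta}$. A list with sum $\Delta$ therefore has probability at most $\Lambda T^{-\Delta}$, and it implies $W_\zeta\le w+\Delta$. Summing over lists gives $\E T^{W_\zeta}\le\Lambda T^w$. \qed

\subsection{Proof of Lemma \ref{lem:rounding}}
\label{app:rounding}

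In the first case, let $\psi(\alpha)=\inf\{m/n:\ m\in\mathbb Z_{\ge0},\ \alpha\preceq N^m\}$. In the second, let $\psi(\alpha)=0$ if $\alpha\preceq N^m$ for some $m$, and $\psi(\alpha)=\infty$ otherwise. In both cases $\psi$ takes values in $[0,\infty]$ and is nondecreasing. It satisfies $\psi(1)=0$, $\psi(T)\ge1$ and $\psi(\alpha\beta)\le\psi(\alpha)+\psi(\beta)$. In particular, the interval
\[
[\,1-\psi(T/\alpha),\ \psi(\alpha)\,]
\]
is nonempty. Let $\varphi(\alpha)$ be its point closest to $1/2$.

This point lies in the required grid and is at most $\psi(\alpha)$. That gives $\varphi(1)=0$ and the bound on $\varphi(N)$. Both endpoints are nondecreasing in $\alpha$, so $\varphi$ is too. Replacing $\alpha$ by $T/\alpha$ reflects the interval about $1/2$, which gives the last identity in \eqref{eq:rounding}.

Given that identity, subadditivity says that $\varphi(\alpha_1)+\varphi(\alpha_2)+\varphi(\alpha_3)\ge1$ whenever $\alpha_1\alpha_2\alpha_3=T$. This is clear if two of the terms are at least $1/2$. Otherwise, say that the first two are less than $1/2$. They then equal $\psi(\alpha_1)$ and $\psi(\alpha_2)$, and
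\[
\varphi(\alpha_3)\ge1-\psi(\alpha_1\alpha_2)\ge1-\varphi(\alpha_1)-\varphi(\alpha_2).
\]
This proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

The set $\Wcal=\Wcal_\varphi$ is upward closed by definition. Fix $(x,b)\in\Wcal$ with $J=J(b)\ne\emptyset$ and nominal mode $j$, and fix deterministic policies $\pi$ that witness its membership.

A \emph{history} $h$ is a finite sequence of states beginning with $x$. Let $R_k(h)$ be the regret of the continuation of $\pi$ after $h$ when the current mode is $k$. Put $r_k(h)=1+R_k(h)$ and $\beta_k=r_k(x)$, so that $\varphi(\beta_k)\le b_k$. In this proof, $\prob$ is the law of the trajectory of $\pi$ with the mode \emph{frozen at $j$}. Let $H_s$ be the history at time $s$, and put
\[
L_k(i,s)=\prod_{i\le i'<s}\frac{P_k(X_{i'+1}|e_{i'})}{P_j(X_{i'+1}|e_{i'})}.
\]

A sequence of events is \emph{negligible} if its probability has limit zero. A sequence of nonnegative random variables $Y$ is \emph{tight} if $\lim\prob(Y>z)$ tends to zero as $z\to\infty$. We use one observation repeatedly. A non-negligible event stays non-negligible, and in particular eventually nonempty, when we remove finitely many negligible events and require finitely many tight variables to be below a sufficiently large constant.

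\step{(a). Deriving three consequences of the regret recursion}

If $\pi$ plays $e$ after $h$, then Proposition \ref{prop:regret} gives
\begin{equation}\label{eq:rec}
R_k(h)=A_k(e)+\gamma\sum_{y,l}P_k(y|e)M(k,l)R_l(hy).
\end{equation}
The first consequence is a criterion for safety. Suppose that $\pi$ plays $e$ after each member of a sequence of histories $h$, and let $b'$ be a budget. Then
\begin{equation}\label{eq:safe}
\varphi(r_k(h))\le b'_k\ \text{ for all }k\quad\Longrightarrow\quad e\text{ is $b'$-safe}.
\end{equation}
Indeed, the continuations after $h$ show that the state of $e$, with budget $b'$, lies in $\Wcal$. If $e$ is fatal in mode $k$, then $T\preceq r_k(h)$, so $b'_k=1$. If $P_k(y|e)>0$, then $r_k(hy)\preceq r_k(h)$ by \eqref{eq:rec}. So the continuations after $hy$ show that $(y,b'|\Theta(e,y))\in\Wcal$.

Next, let $\lambda=\gamma\min_kM(k,k)$, so that $\lambda^s\ge c$ for $s\le2T$. By \eqref{eq:rec}, the process $\lambda^{s-i}L_k(i,s)r_k(H_s)$, $s\ge i$, is a supermartingale. Therefore
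\begin{equation}\label{eq:max}
\prob\Big(\max_{i\le s\le2T}L_k(i,s)r_k(H_s)>z\,r_k(H_i)\ \Big|\ H_i\Big)\le C/z .
\end{equation}

Finally, put $B_k(s)=A_k(e_s)+T^{-1}\sum_{l:k\to l}r_l(H_s)$. Then
\begin{equation}\label{eq:sum}
\E\Big[\sum_{i\le s\le2T}L_k(i,s)B_k(s)\ \Big|\ H_i\Big]\le C\,r_k(H_i).
\end{equation}
To see this, iterate the term $l=k$ of \eqref{eq:rec} to get
\[
R_k(H_i)\ge\E\Big[\sum_{s\ge i}\lambda^{s-i}\Big(L_k(i,s)A_k(e_s)+\frac{\gamma}{T}L_k(i,s+1)\sum_{l:k\to l}Q(k,l)R_l(H_{s+1})\Big)\Big|H_i\Big].
\]
This bounds all the terms of \eqref{eq:sum} except $T^{-1}R_l(H_i)$ and those from the constant $1$ in $r_l$. These contribute $O(1)$, since $R_l\le CT$ and $\E[L_k(i,s)|H_i]\le1$.

\step{(b). Reducing to the case where the active modes look alike}

Let $\sigma$ be the first time at which the pair played is informative for a mode of $J$. For $k\in J$ and $s\le\sigma$ we have $L_k(0,s)=1$. By \eqref{eq:max}, the maximum of $r_k(H_s)/\beta_k$ over $k\in J$ and $s\le\min\{\sigma,2T\}$ is tight. By \eqref{eq:safe}, any pair that is played at such a time with non-negligible probability is $b$-safe. So, outside a negligible event, all pairs played at these times are $b$-safe.

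If $\{\sigma\le2T\}$ is not negligible, then the first alternative in the definition of a certificate holds. From now on we assume that it is negligible, and we construct a patrol.

\step{(c). Selecting a typical history}

A \emph{route} is a path $\omega=(k_0\to\dots\to k_d)$ of distinct modes with $k_0\in J$ and $d\ge0$. Define its weight at time $s$ recursively by
\[
q^{(k_0)}_s=\frac{L_{k_0}(0,s)}{\beta_{k_0}},\qquad q^{(\omega\to k)}_s=\frac1T\sum_{i=0}^sq^\omega_i\,L_k(i,s).
\]
Induction on $d$ gives
\begin{equation}\label{eq:flux}
\E\sum_{s\le2T}q^\omega_sB_{k_d}(s)\le C .
\end{equation}
For $d=0$ this is \eqref{eq:sum}. For the route $\omega\to k$, inequality \eqref{eq:sum} bounds the left side by $CT^{-1}\E\sum_{i\le 2T}q^\omega_ir_k(H_i)$, and $T^{-1}r_k(H_i)\le B_{k_d}(i)$.

For each mode $k$, consider the set of times $s\le2T$ at which $e_s$ is $k$-informative. For each state, consider the set of times $s\le2T$ at which it is visited. Add $-1$ and $\lfloor2T\rfloor$ to each of these sets. A \emph{gap} is an interval between consecutive points of one of the sets. For $0\le t<T$, let $t-g_k(t)$ be the last point before $t$ in the set for mode $k$. Then $g_k(t)\geq 1$, and
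\begin{equation}\label{eq:silent}
L_k(i,t)=1\quad\text{for }t-g_k(t)<i\le t .
\end{equation}
Now draw $t$ uniformly from the integers in $[0,T)$, independently of the trajectory. We establish three properties that $(t,H_t)$ has with high probability.

\emph{A maximal inequality.} For $-1\le s\le2T$, let $Y_s$ be the total length of the gaps with an endpoint at $s$, plus $T\sum_\omega q^\omega_sB_{k_d}(s)$ if $s\geq0$. By \eqref{eq:flux}, $\E\sum_sY_s\le CT$. Put
\[
\Xi=\max_s\frac{Y_s}{1+|t-s|}.
\]
For each $s$, at most $2Y_s/z$ integers $t$ make this ratio exceed $z$. Hence $\prob(\Xi>z)\le C/z$, and so $\E\sqrt\Xi\le C$.

\emph{Quantizing the gaps.} Let $m=10|\Theta||G|$ and fix $k$. Put $\xi_0=1$ and $\xi_i=\min\{\xi:\prob(g_k(t)\le\xi)\ge i/m\}$ for $1\le i\le m$. Let $\hat g_k(t)$ be the largest $\xi_i$ that does not exceed $g_k(t)$. Each open interval $(\xi_i,\xi_{i+1})$ contains $g_k(t)$ with probability at most $1/m$. Call the interval \emph{bad} if the scales at its ends satisfy $\varphi(\xi_i)<\varphi(\xi_{i+1})$. There are at most $|G|$ bad intervals for each $k$. So, with probability at least $9/10$, no $g_k(t)$ lies in one of its bad intervals. The vector $\hat g(t)$ takes at most $(m+1)^{|\Theta|}$ values.

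\emph{Bounding the weights from below.} Fix a trajectory and $\varepsilon>0$. Let $S_0$ be the set of integers in $[0,T)$. Let $S_{d+1}$ consist of those $t\in S_d$ such that, for every $k$, at least $\varepsilon g_k(t)$ of the times $i\in(t-g_k(t),t]$ satisfy $i\in S_d$ and $\hat g(i)=\hat g(t)$.

To count the times that are removed, fix $k$ and a value of $\hat g$. Split $S_0$ into the blocks on which $t-g_k(t)$ is constant. In a block of size $p$, order the elements of $S_d$ that have the given value of $\hat g$. Any of them that fails the condition for $k$ has rank less than $\varepsilon p$. Hence $|S_d\setminus S_{d+1}|\le\varepsilon|\Theta|(m+1)^{|\Theta|}|S_0|$. Choose the constant $\varepsilon$ so that $S_{|\Theta|}$ contains at least $9/10$ of $S_0$. Induction on $d$, using \eqref{eq:silent}, gives
\begin{equation}\label{eq:weight}
q^\omega_t\ge\frac1{\beta_{k_0}}\prod_{i=1}^d\frac{\varepsilon\,\hat g_{k_i}(t)}{T}\qquad\text{whenever }t\in S_d\text{ and }t\le\sigma .
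\end{equation}

By step (b), Markov's inequality and a union bound, we can eventually choose a time $t$ and a history $h=H_t$ of positive probability with all the following properties.
\begin{enumerate}[label=(\roman*)]
\item The pairs played along $h$ are $b$-safe, $t<\sigma$, and $r_k(h)\le C\beta_k$ for $k\in J$.
\item $\E[\sqrt\Xi\,|\,t,h]\le C$ and $\prob(\sigma\le2T\,|\,t,h)\le10\,\prob(\sigma\le2T)$.
\item No $g_k(t)$ lies in a bad interval, and \eqref{eq:weight} holds for every route.
\end{enumerate}
Fix this choice, and condition on it from now on. Then $\Xi$ is tight and $\{\sigma\le2T\}$ is negligible. The numbers $g_k=g_k(t)$ and $\hat g_k=\hat g_k(t)$ are now scales, and (iii) gives $\varphi(\hat g_k)=\varphi(g_k)$. The last state of $h$ is eventually a fixed state $x'$, which by (i) is reachable from $x$ through $b$-safe pairs. It remains to construct a patrol at $(x',b)$.

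\step{(d). Defining the budget of the patrol}

Put $a_k=1-\varphi(g_k)=\varphi(T/\hat g_k)$, and
\[
b^\star_l=\min\Big(\{1\}\cup\Big\{b_{k_0}+\sum_{i=1}^{d-1}a_{k_i}:\ (k_0\to\dots\to k_d)\text{ is a route with }k_d=l\Big\}\Big).
\]
Routes with $d=0$ give $b^\star\le b$. To check (P1), take a route that ends at $k$ and append $l$, or truncate it at $l$ if it already contains $l$.

By \eqref{eq:weight} and subadditivity, every route satisfies $\varphi(1/q^\omega_t)\le b_{k_0}+\sum_{i=1}^da_{k_i}$. Thus each $k$ with $b^\star_k<1$ is the end of a route $\omega(k)$ with
\begin{equation}\label{eq:mass}
\varphi\big(1/q^{\omega(k)}_t\big)\le b^\star_k+a_k .
\end{equation}
We also have
\begin{equation}\label{eq:start}
\varphi(r_l(h))\le b^\star_l\quad\text{for all }l .
\end{equation}
This is trivial if $b^\star_l=1$. It follows from (i) if a route with $d=0$ attains $b^\star_l$. Suppose that a route $\omega\to l$ attains it. The product $q^\omega_tr_l(h)$ is determined by $h$ and is at most $Y_t\le\Xi$, so it is bounded by (ii). Hence $\varphi(r_l(h))\le\varphi(1/q^\omega_t)\le b^\star_l$.

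\step{(e). Constructing the tours}

We construct one tour for the scale $D=1$, and one for each scale $D=g_k$ with $a_k>0$. In every case $D\ge1$ and $\varphi(D)<1$, so $D\prec T$. Put
\[
f=1-\varphi(D),\qquad V=\{k:g_k\preceq D\}.
\]
These choices satisfy (P2). For a constant $z\ge1$, the window $I_z=[t,t+zD]$ eventually lies below $\lfloor2T\rfloor$. For $K\subseteq V$, let $Z_K$ be the set of pairs $e$ such that, for some constant $z$, the event
\[
F(e,K,z)=\{\text{there is }s\in I_z\text{ with }e_s=e\text{ and }L_k(t,s)\ge1/z\text{ for all }k\in K\}
\]
is not negligible.

\emph{Condition (T1).} The inclusions are immediate, and $s=t$ gives a pair of $Z_V$ at $x'$. Let $e\in Z_K$ and $P_j(y|e)>0$. The first $s$ that witnesses $F(e,K,z)$ is a stopping time. So $X_{s+1}=y$ with conditional probability $P_j(y|e)$. This transition multiplies $L_k$ by a positive constant for each $k\in K\cap\Theta(e,y)$, and $s+1\in I_{z+1}$. One of the finitely many pairs at $y$ is then played with non-negligible probability, and it belongs to $Z_{K\cap\Theta(e,y)}$.

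\emph{Condition (T2).} Let $e\in Z_K$ with $K\ne\emptyset$, and fix $k\in K$. Work on the non-negligible event $F(e,K,z)\cap\{\Xi\le C\}$, with witness $s$. Let $s_1<s\le s_2$ be consecutive points in the set of times for mode $k$. Since $s_1\ge t-g_k$, we have
\[
s_2-s_1\le\Xi\,(1+|t-s_1|)\le C(1+g_k+zD)\preceq D .
\]
So $s_2\in I_{z'}$ for a constant $z'\ge z$. In particular $s_2\neq\lfloor2T\rfloor$, and $e_{s_2}$ is $k$-informative. Let $s'\in[s,s_2]$ be the first time from $s$ onward at which the pair played is informative for a mode of $K$. The ratios $L_l(t,\cdot)$ with $l\in K$ are constant on $[s,s']$. Remove the negligible events $F(e',K,z')$ with $e'\notin Z_K$. On what remains, $e_s,\dots,e_{s'}$ all lie in $Z_K$, which gives the required path. For $K=\emptyset$, apply the same argument to the set of times at which $x'$ is visited. That set contains $t$, so either $s=t$ and there is nothing to prove, or $s_1\geq t$.

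\emph{Conditions (T3) and (T4).} Let $k\notin V$, so that $D\prec g_k$. If a $k$-informative pair is played in $I_z$, then the first one ends a gap of length at least $g_k$. This forces $\Xi\ge g_k/(1+zD)$, so it is a negligible event. Outside this event, for all $s\in I_z$ and all routes $\omega$ that end at $k$,
\begin{equation}\label{eq:persist}
L_k(t,s)=1,\qquad q^\omega_s\ge q^\omega_t .
\end{equation}

Now let $e\in Z_K$. Using \eqref{eq:max} at time $t$, choose trajectories in $F(e,K,z)$, with witness $s$, on which $\sigma>2T$, $\Xi\le C$, \eqref{eq:persist} holds for every $k\notin V$, and $L_l(t,s)r_l(H_s)\le Cr_l(h)$ for every $l$. Since $\sigma>2T$, the pair $e$ is not informative for any mode of $J$.

If $l\in K$ or $l\notin V$, then $L_l(t,s)\ge1/z$. So $r_l(H_s)\preceq r_l(h)$, and \eqref{eq:start} gives $\varphi(r_l(H_s))\le b^\star_l$.

Next let $k\notin V$ with $b^\star_k<1$. Modes with $b^\star_k=1$ impose no constraint in \eqref{eq:bK} or in (T4). By \eqref{eq:persist},
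\begin{equation}\label{eq:window}
T\,q^{\omega(k)}_tB_k(s)\le Y_s\le\Xi\,(1+zD)\preceq D .
\end{equation}
If $k\to l$, this gives $r_l(H_s)\preceq D/q^{\omega(k)}_t$. By \eqref{eq:mass} and subadditivity,
\[
\varphi(r_l(H_s))\le b^\star_k+a_k+1-f .
\]
We have shown that $\varphi(r_l(H_s))\le b^K_l$ for all $l$. By \eqref{eq:safe}, $e$ is $b^K$-safe, which proves (T3).

Finally, if $e$ is not free in mode $k$, then $B_k(s)\ge c$, and \eqref{eq:window} gives $T/D\preceq1/q^{\omega(k)}_t$. Hence $f=\varphi(T/D)\le b^\star_k+a_k$, which proves (T4). \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:two}}
\label{app:main}

For an integer $m\ge2$, let $(\mathrm C_m)$ be the statement that some certificate on $G_m$ contains $(x_0,b)$ with $b\le1/m$ on $\supp\mu$. Let $(\mathrm C_\infty)$ be the statement that some certificate on $G_1$ contains $(x_0,b)$ with $b=0$ on $\supp\mu$. By Proposition \ref{prop:upper},
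\begin{equation}\label{eq:up}
(\mathrm C_m)\quad\Longrightarrow\quad\Rcal(T)\le T^{1/m}(\log T)^C\ \text{ for all large }T,\qquad 2\le m\le\infty .
\end{equation}

For the converse, put $N=1+\Rcal(T)$. A randomized policy is a mixture of deterministic ones, so some deterministic policy $\pi$ has regret at most $N$. It satisfies $1+R^\pi_k(x_0)\le CN$ for all $k\in\supp\mu$. Apply Lemma \ref{lem:rounding} and Proposition \ref{prop:lower} along a sequence that attains the relevant lower limit. This gives
\begin{equation}\label{eq:down}
\liminf_{T\to\infty}\frac{N}{T^{1/(m-1)}}=0\ \Longrightarrow\ (\mathrm C_m),\qquad
\liminf_{T\to\infty}\frac{\log N}{\log T}=0\ \Longrightarrow\ (\mathrm C_\infty).
\end{equation}

Let $n$ be the supremum of the integers $m\ge1$ for which $N\le T^{1/m}(\log T)^C$ holds for some $C$ and all large $T$. By Proposition \ref{prop:regret}, $m=1$ qualifies. If $n$ is finite, then $(\mathrm C_{n+1})$ fails by \eqref{eq:up}, and \eqref{eq:down} gives $N\ge cT^{1/n}$ for all large $T$. If $n=\infty$, then $\log N/\log T\to0$. So $(\mathrm C_\infty)$ holds, and $1\le N\le(\log T)^C$. This proves the bounds.

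The same implications show that, for $2\le m\le\infty$, the statement $(\mathrm C_m)$ holds exactly when $n\ge m$. Each $(\mathrm C_m)$ is a finite condition that involves only the data listed in the theorem. For rational instances, the free, costly and fatal pairs can be found by comparing the rational functions in Appendix \ref{app:regret}. To compute $n$, first test $(\mathrm C_\infty)$. If it fails, test $(\mathrm C_2),(\mathrm C_3),\dots$ until one fails. This proves Theorem \ref{thm:main}.

For the corollary, suppose that $n\ge3$. By $(\mathrm C_3)$, a certificate contains $(x_0,b)$ with $b=(\frac13,1)$. Only mode 1 is active. So in mode 1 the first search reaches a patrol in a time with a geometric tail, and it plays no fatal pair. The search contributes $O(1)$ to the regret, including the event of probability $O(1/T)$ that the change occurs during it.

By (T1) and (T2), no tour of this patrol has the nominal mode 1 in $V$. Hence $a_1=0$ by (P2), and $b^\star_1,b^\star_2\le\frac13$ by (P1). If $a_2\ge\frac23$, select a tour with $2\in V$ and $f\ge\frac23$. Otherwise select a tour with $f=1$. In both cases, the pairs of $Z_\emptyset$ are free in mode 1 by (T4). They are not fatal in mode 2, because $b^\emptyset_2\le\frac23$. If $2\notin V$, then they are also free in mode 2, by (T4). If $2\in V$, then (T1) and (T2) show that a 2-informative pair is $Z_\emptyset$-reachable from every state that has a pair in $Z_\emptyset$.

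Play uniformly from $Z_\emptyset$ until the CUSUM statistic $\max_{i\le t}L_2(i,t)$ reaches $T^3$, and then use the optimal policy for mode 2. A transition that is impossible in mode 1 makes the statistic infinite, so this controller is well defined. By Ville's inequality for each $i$, the discounted probability of a false alarm is $O(T^{-2})$. After the change, either all pairs played are free, or the argument of step (a) in Appendix \ref{app:upper} gives an alarm within $O(\log T)$ steps, except with probability $O(T^{-3})$. The regret is therefore $O(\log T)$, and $n=\infty$. \qed

\subsection{Proofs of Propositions \ref{prop:ladder} and \ref{prop:lab}}
\label{app:examples}

\emph{The ladder.} Let $\Rcal_i$ be the optimal cost from level $i$ in mode $\nu_i$. At level $0$ nothing is learned, and at each time in $[T,2T]$ every mode has probability at least $c$. Hence $\Rcal_0\asymp T$. It suffices to show that $\Rcal_i\asymp\Rcal_{i-1}^{1/d}$.

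For the upper bound, put $N=\Rcal_{i-1}^{1/d}$ and probe every $\lceil T/N\rceil$ steps. The discounted number of probes is $O(N)$. A descent requires $d$ switches within one period, which has probability $O(N^{-d})$ per period. After a descent the mode is $\nu_{i-1}$, except with probability $1/T$. So $\Rcal_i=O(N+N^{1-d}(\Rcal_{i-1}+1))=O(N)$.

For the lower bound, a deterministic policy follows a fixed schedule while it remains at level $i$. Suppose that the schedule has $N-1$ probes among the first $\lfloor T\rfloor$ steps. With probability at least $c$ no switch occurs in these steps, so the cost is at least $c(N-1)$. This suffices if $N>T/(4d)$. Otherwise, split these steps into $N$ blocks, the first possibly empty, by starting a new block at each probe. Let their lengths be $p_1,\dots,p_N$. Suppose that the first $d$ switches fall in one block, and that the step after the last of them carries no switch. Then level $i-1$ is entered in mode $\nu_{i-1}$ by time $T+1$. By convexity, this event has probability at least
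\[
cT^{-d}\sum_{s=1}^N\binom{p_s}{d}\ \ge\ cT^{-d}\sum_{s=1}^N(p_s-d)_+^d\ \ge\ cN^{1-d}.
\]
The cost is thus at least $c\max\{N-1,\,N^{1-d}\Rcal_{i-1}\}\ge c\,\Rcal_{i-1}^{1/d}$. \qed

\medskip
\emph{The dangerous return.} For the upper bound, name mode 1 for $D=\lceil\sqrt{T\log T}\rceil$ steps and then go to the laboratory. Take $\lceil C\log T\rceil$ tests. Retire if most of them lead to state $1$, and otherwise return and repeat. The discounted number of visits is $O(T/D)$, and each costs $O(\log T)$. The change falls within a visit with discounted probability $O(D^{-1}\log T)$, and then costs at most $T$. A change in the field leads to at most $D$ wrong guesses before the next visit. For large $C$, a visit during which the mode is constant ends in the wrong decision with probability at most $T^{-2}$. The total cost is $O(D+TD^{-1}\log T)=O(\sqrt{T\log T})$.

For the lower bound, take a deterministic policy. Let $\E$ refer to the mode frozen at 1, and put $z_s=T^{-1}\sum_{i=1}^sL_2(i,s)$. For $1\le i\le T$, mode 2 first governs step $i$ with probability at least $c/T$. With probability at least $c$ it governs no step before $T$. A return in mode 2 costs $T$ in total. The cost is therefore at least
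\[
c\,\E\sum_{s<T}\Big(c_1(e_s)+z_sc_2(e_s)\mathbf 1\{X_s\text{ is the field}\}+Tz_s\mathbf 1\{e_s\text{ is a return}\}\Big).
\]
We bound this sum on each trajectory. Consider a cycle made of $g$ steps in the field, $m$ tests and a return. Field steps carry no information, so $z_s\ge(i-1)/T$ at the $i$th of them. Each test has likelihood ratio at least $1/2$, so $z_s\ge2^{-m}g/T$ at the return. The cycle contributes at least
\[
\frac{g(g-1)}{2T}+m+1+2^{-m}g .
\]
Put $\eta=\sqrt{(\log T)/T}$. We claim that this expression is at least $c\eta(g+m+1)$. For $g<T^{1/4}$, the term $m+1$ suffices. For larger $g$, use also $m+2^{-m}g\ge\log_2g\ge c\log T$ and $g^2/T+\log T\ge2\eta g$.

The trajectory may end with an incomplete cycle. Its $g$ field steps contribute at least $c\eta g-O(\log T)$, and each of its other steps contributes at least one. Summing over cycles gives $c\eta T-O(\log T)\ge c\sqrt{T\log T}$. \qed

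\end{document}
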